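# The optimal modulus of continuity of entropic Wasserstein barycenters with respect to the cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein barycenters (WBs) on graphs and meshes are computed from estimated cost matrices. Theveneau and Keriven bounded the resulting error on entropic WBs by the square root of the error on the costs, with a constant that is exponential in the inverse regularization $1/\epsilon$. We determine the worst-case error. When the range $R$ of the costs and the support sizes are unrestricted, we compute it exactly in total variation, for arbitrary weights and error levels. For a common error level $\delta$, it equals $\tanh(\delta/2\epsilon)$. When the range and the sizes are prescribed, we find it up to universal constants, simultaneously in all parameters. In particular, the best Lipschitz constant with respect to the average cost error, uniform over weights and sizes, has order $e^{R/(3\epsilon)}/\epsilon$. On random geometric graphs, our bounds square the known convergence rate and remove its exponential factor.

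## 1. Introduction

Many geometric data sets are available only through a graph or a mesh, on which distances have to be estimated, typically by shortest paths. Optimal Transport (OT) turns such distances into a way of comparing distributions, and Wasserstein barycenters [2] into a way of averaging them. In practice the barycenters are computed with an entropic penalty of strength $\epsilon$ [3, 4]. One would like to know how much of the error on the distances reaches the barycenter.

Theveneau and Keriven [1, Theorem 1] gave a first answer. If two families of cost matrices $C_s,\tilde C_s$ take values in an interval of length $R$, their bound for the barycenters with weights $\lambda_s$ is
$$
\|a^\Theta-a^{\tilde\Theta}\|_2^2\lesssim \epsilon^{-1}e^{3R/\epsilon}\sum_s\lambda_s\|C_s-\tilde C_s\|_\infty. \tag{1}
$$
(The prefactor is printed as $\epsilon$ in [1]. We read it as $1/\epsilon$, since multiplying the costs and $\epsilon$ by the same number does not change the barycenters.)

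In this paper, we replace (1) by optimal bounds. Theorem 1 gives the exact worst-case $\ell_1$ error for unrestricted costs. Theorem 2 keeps the hypothesis of (1) and gives the worst-case error up to universal constants, in each of the norms $\ell_1$, $\ell_2$ and $\ell_\infty$. Both theorems show that an input of small weight $\lambda_s$ can have an influence of order $\sqrt{\lambda_s}$ rather than $\lambda_s$. The second determines how the cost range and the support sizes limit this amplification.

**Outline.** Sec. 2 fixes the setting. Sec. 3 states the stability results and the three lemmas behind them. Sec. 4 treats random geometric graphs. Complete proofs are in the Appendix.

**Related Work.** Stability of WBs with respect to the input measures is studied in [5], and in the entropic case by Chizat [6]. For perturbations of the cost, (1) is the only bound on entropic barycenters that we know of.

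More is known when all marginals are fixed [7, 8, 9]. The closest result is due to Eckstein and Nutz [7, Prop. 3.12]. They combine a symmetrized entropy calculation with Pinsker's inequality to show that entropic plans are Lipschitz in the cost, with no exponential constant. Our Lemma 1 is their calculation with one marginal left free, and with Pinsker's inequality replaced by its sharp symmetric form [10]. The simple bounds (5) below can already be reached by their method. Our contribution is the optimal modulus itself, which requires matching constructions for all parameters and, for bounded costs, a different upper bound.

Uniform estimates on dual potentials are usually derived from contraction in Hilbert's metric [11, 12], which loses a factor of order $e^{R/\epsilon}$. That is too much for our purpose, and Lemma 2 uses a level-set argument in the spirit of De Giorgi and Stampacchia. The convergence of shortest paths used in Sec. 4 is taken from [8].

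**Notations.** The probability simplex is $\Delta^n_+$. The norms $\|\cdot\|_1,\|\cdot\|_\infty$, the scalar product $\langle\cdot,\cdot\rangle$ and real functions act entrywise on matrices. We write $\operatorname{osc}(f)=\max_i f_i-\min_i f_i$ and
$$
\ell(u)=\log\frac{1+u}{1-u}\ge 2u,\qquad 0\le u<1.
$$
The inverse of $\ell$ is $x\mapsto\tanh(x/2)$.

## 2. Background on Optimal Transport

Let $U(a,b)$ be the set of nonnegative matrices with row sums $a\in\Delta_+^n$ and column sums $b\in\Delta_+^m$. For a cost matrix $C$ and $\epsilon>0$, put
$$
W_C^\epsilon(a,b)=\min_{T\in U(a,b)}\ \langle T,C\rangle+\epsilon\sum_{ij}T_{ij}\log T_{ij}.
$$
Given $\Theta=\{\lambda_s,b_s,C_s\}_{s=1}^S$, with $\lambda\in\Delta^S_+$, $b_s\in\Delta_+^{m_s}$ and $C_s\in\mathbb R_+^{n\times m_s}$, the entropic barycenter is
$$
a^\Theta=\operatorname*{argmin}_{a\in\Delta^n_+}\ \sum_s\lambda_sW^\epsilon_{C_s}(a,b_s).
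$$
Adding a constant to the costs does not change it. We assume that $\lambda$ and the $b_s$ are positive, since zero entries can be deleted.

We call a matrix $T$ of total mass one a *Gibbs plan* for $C$, with *row potential* $f$, if for some vector $g$
$$
\log T_{ij}=f_i+g_j-C_{ij}/\epsilon. \tag{2}
$$
We use two standard facts [4, Chaps. 4 and 9]. First, for positive $a,b$, the set $U(a,b)$ contains a Gibbs plan for $C$. Second, $a=a^\Theta$ if and only if there are Gibbs plans $T_s\in U(a,b_s)$ for $C_s$ whose row potentials satisfy
$$
\sum_s\lambda_sf_s=0. \tag{3}
$$
These are the Lagrange conditions of the barycenter problem, which is strictly convex in $(T_s)_s$.

## 3. Stability of Wasserstein barycenters

Let $\tilde\Theta=\{\lambda_s,b_s,\tilde C_s\}_s$ differ from $\Theta$ only by its costs. We fix error levels $\delta_s\ge0$ and write
$$
\|C_s-\tilde C_s\|_\infty\le\delta_s,\qquad \eta_s=\delta_s/\epsilon,\qquad \bar\eta=\sum_s\lambda_s\eta_s. \tag{4}
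$$
Our first result assumes nothing else. Define
$$
G(t)=\sum_s\lambda_s\min_{t\le u<1}u\big(\ell(u)-\eta_s\big),\qquad
\Omega=\max\{t\in[0,1):G(t)\le0\}.
$$

**Theorem 1.** *For all $\epsilon$, $\lambda$ and $(\delta_s)$,*
$$
\sup\|a^\Theta-a^{\tilde\Theta}\|_1=2\Omega,
$$
*where the supremum is over all support sizes, all inputs $b_s$ and all costs satisfying (4). If $\max_s\eta_s\le\bar\eta+\sinh\bar\eta$, then $\Omega=\tanh(\bar\eta/2)$. In all cases,*
$$
\|a^\Theta-a^{\tilde\Theta}\|_1^2\le\min\Big\{2\bar\eta,\ \sum_s\lambda_s\eta_s^2\Big\}. \tag{5}
$$

The first bound in (5) is (1) in a stronger norm and without the exponential. The second is a Lipschitz bound. The closed form of $\Omega$ applies whenever no error level exceeds twice the average.

We now take the range of the costs and the support sizes into account. Fix $n\ge2$, $m_s\ge1$ and $R>0$, with all $\delta_s\le R$. A pair $(\Theta,\tilde\Theta)$ is *admissible* if it satisfies (4) and the matrices $C_s,\tilde C_s$ have at most $n$ rows, at most $m_s$ columns, and entries in $[0,R]$. Put
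$$
\gamma=e^{R/(3\epsilon)},\qquad D_s=\min\{n\eta_s,\ m_s\eta_s,\ \log(1+\gamma\eta_s)\},
$$
$$
\tau=\max\Big\{t\in[0,1]:\ t^2\le\sum_s\lambda_s\min\{\eta_s^2,\ \eta_s,\ tD_s\}\Big\}.
$$

**Theorem 2.** *For all values of the parameters, every admissible pair satisfies*
$$
\|a^\Theta-a^{\tilde\Theta}\|_1\le72\,\tau,
$$
*and some admissible pair satisfies*
$$
\|a^\Theta-a^{\tilde\Theta}\|_\infty\ge\tau/800.
$$

Thus no bound in terms of $\epsilon,R,n,(m_s),(\lambda_s),(\delta_s)$ can improve on Theorem 2 by more than a universal factor. This includes bounds in the $\ell_2$ norm of (1). We have not optimized the two constants. For the average error that appears in (1), we obtain the following.

**Corollary 1.** *Fix $\epsilon,R,\lambda,n,(m_s)$ and one of the norms $\ell_1,\ell_2,\ell_\infty$. Let $\mathrm{Lip}$ be the smallest number such that*
$$
\|a^\Theta-a^{\tilde\Theta}\|\le \mathrm{Lip}\cdot\sum_s\lambda_s\|C_s-\tilde C_s\|_\infty
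$$
*for all pairs of at most these sizes with costs in $[0,R]$. Then*
$$
\frac{A}{800\,\epsilon}\le\mathrm{Lip}\le\frac{72A}{\epsilon},\qquad
A=\max_s\min\big\{\lambda_s^{-1/2},\ n,\ m_s,\ e^{R/(3\epsilon)}\big\}.
$$

In particular, a Lipschitz bound of this form that is uniform over weights and sizes must contain an exponential, and the optimal one is $e^{R/(3\epsilon)}$.

**Sketch of proof.** Write $a=a^\Theta$ and $\tilde a=a^{\tilde\Theta}$. By (3),
$$
\sum_s\lambda_s\langle\tilde f_s-f_s,\ \tilde a-a\rangle=0. \tag{6}
$$
The upper bounds follow by estimating each term from below. The first estimate is an entropy calculation.

**Lemma 1.** *Let $T\in U(a,b)$ and $\tilde T\in U(\tilde a,b)$ be Gibbs plans for $C$ and $\tilde C$, with row potentials $f,\tilde f$ and $\|C-\tilde C\|_\infty\le\epsilon\eta$. Let $u=\frac12\|T-\tilde T\|_1$. Then $\frac12\|a-\tilde a\|_1\le u<1$ and*
$$
\langle\tilde f-f,\ \tilde a-a\rangle\ge2u\big(\ell(u)-\eta\big).
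$$

The second estimate controls the potentials when both marginals are fixed. This is where the range and the sizes enter.

**Lemma 2.** *Let $T,\tilde T\in U(a,b)$ be Gibbs plans for $C,\tilde C\in[0,R]^{n\times m}$, with row potentials $f,\tilde f$ and $\|C-\tilde C\|_\infty\le\epsilon\eta$. Then*
$$
\operatorname{osc}(\tilde f-f)\le\min\{2n\eta,\ 2m\eta,\ 72\log(1+\gamma\eta)\}.
$$

For the lower bounds, we choose the two barycenters first and build the inputs around them. All row potentials are multiples of one vector, so that (3) becomes a single scalar equation. Theorem 1 uses flows on a long layered graph. Theorem 2 uses the following lemma.

**Lemma 3.** *Let $c=1/100$ and $0\le t\le c$. There are positive distributions $a,\tilde a$ on at most $n$ points and a vector $\xi$, depending only on $n,\gamma,t$, such that $\|a-\tilde a\|_\infty\ge t/8$ and the following holds. For every $s$ and every $\theta$ with*
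$$
0\le\theta\le cD_s,\qquad \theta t\le c^2\min\{\eta_s^2,\eta_s\},
$$
*there are costs $C,\tilde C$ with at most $m_s$ columns, entries in $[0,R]$ and $\|C-\tilde C\|_\infty\le\delta_s$, a distribution $b$, and Gibbs plans $T\in U(a,b)$, $\tilde T\in U(\tilde a,b)$ for these costs, with row potentials $0$ and $(t-\theta)\xi$.*

Informally, the plans in Lemma 3 are concentrated on a chain of $L$ links, along which the cost errors add up. Seen as an electrical network, the chain has conductance of order $L^{-2}$. The entries off the chain cannot vanish, and they contribute a conductance of order $Le^{-R/\epsilon}$. The chain dominates until $L\approx\gamma$, which explains the exponent $1/3$.

## 4. Application: Random geometric graphs

We use the model of [1, 8]. Let $\mathcal M$ be a smooth, compact, connected $k$-dimensional submanifold of a Euclidean space, without boundary, with geodesic distance $d$ and diameter $D_{\mathcal M}$. Fix points $x_i\in\mathcal M$ supporting the barycenter and $y_{sj}\in\mathcal M$ supporting the inputs. Add $N$ i.i.d. points whose density is at least $c_z>0$, and join any two of all these points when their Euclidean distance is at most $h_N$. We assume $h_N\to0$ and $Nh_N^k/\log(1/h_N)\to\infty$.

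Let $SP$ denote the number of edges of a shortest path. For $p\ge1$ and $\rho\in(0,1)$, put
$$
C_{sij}=d(x_i,y_{sj})^p,\qquad \tilde C_{sij}=\big(h_NSP(x_i,y_{sj})\big)^p,
$$
$$
r_N=h_N+\left(\frac{\log\frac{n\sum_sm_s}{h_N\rho}}{c_zNh_N^k}\right)^{1/k}.
$$

**Lemma 4** ([8, Theorem 2], in the form used in [1]). *There is a constant $K_{\mathcal M}$, depending only on $\mathcal M$, such that for $N$ large enough, with probability at least $1-\rho$,*
$$
\max_{s,i,j}|d(x_i,y_{sj})-h_NSP(x_i,y_{sj})|\le K_{\mathcal M}r_N.
$$

**Corollary 2.** *For $N$ large enough, with probability at least $1-\rho$, simultaneously for all $\epsilon>0$, all weights and all inputs $b_s$,*
$$
\|a^\Theta-a^{\tilde\Theta}\|_1\le K_{\mathcal M}\,p\,(2D_{\mathcal M})^{p-1}\,\frac{r_N}{\epsilon}.
$$

The corresponding bound in [1] is $\sqrt{r_N}$ times an exponential in $1/\epsilon$, in the $\ell_2$ norm. For $h_N=(\log N/N)^{1/(2k)}$, the rate improves from $(\log N/N)^{1/(4k)}$ to $(\log N/N)^{1/(2k)}$. Moreover, the error tends to zero for every sequence $\epsilon_N\gg r_N$, whereas (1) requires $\epsilon_N\gtrsim1/\log(1/r_N)$.

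## 5. Conclusion

We have determined how far an entropic barycenter can move when its costs are perturbed: exactly for unrestricted costs, and up to universal constants for a prescribed range and prescribed sizes. Our extremal examples use general cost matrices. Geodesic costs on a fixed manifold have more structure, and we do not claim that the rate in Corollary 2 is optimal for them.

## A. Proofs

In A.1–A.5 we divide the costs by $\epsilon$ and so take $\epsilon=1$. Then $\delta_s=\eta_s$ and $\gamma^3=e^R$.

### A.1. Proof of Lemma 1

Summing along rows cannot increase the $\ell_1$ distance, and $u<1$ because both plans are positive. Since the column sums agree, (2) gives
$$
\langle\tilde f-f,\tilde a-a\rangle=J+\langle\tilde C-C,\tilde T-T\rangle\ge J-2u\eta,
$$
where $J=\langle\log\tilde T-\log T,\tilde T-T\rangle$.

It remains to prove $J\ge2u\ell(u)$, and we may assume $u>0$. The set $\{\tilde T>T\}$ has some mass $\alpha>0$ under $T$, and mass $\alpha+u$ under $\tilde T$. Put $\beta=1-u-\alpha>0$. The log-sum inequality on this set and on its complement gives
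$$
J\ge u\Big[\log\Big(1+\frac u\alpha\Big)+\log\Big(1+\frac u\beta\Big)\Big]\ge2u\log\Big(1+\frac{2u}{1-u}\Big)=2u\ell(u).
$$
The second step uses the convexity of $x\mapsto\log(1+u/x)$ and $\alpha+\beta=1-u$. ∎

### A.2. Proof of Theorem 1

The derivative of $u\mapsto u(\ell(u)-\eta_s)$ is $\ell(u)+\sinh\ell(u)-\eta_s$, which is increasing. If $u_s^*$ is its zero, the minimum in the definition of $G$ is attained at $\max(t,u_s^*)$. Hence $G$ is continuous, convex and nondecreasing. Also $G(0)\le0$ and $G(t)\to\infty$ as $t\to1$, so $\Omega$ is well defined.

If all $\eta_s\le\bar\eta+\sinh\bar\eta$, then all $u_s^*\le\tanh(\bar\eta/2)$. For $t\ge\tanh(\bar\eta/2)$ we then have $G(t)=t(\ell(t)-\bar\eta)$, which gives the closed form.

**Upper bound.** Let $t=\frac12\|a-\tilde a\|_1$. Lemma 1 and (6) give $G(t)\le0$, so $t\le\Omega$. For $t\le u<1$,
$$
u(\ell(u)-\eta_s)\ge2u^2-u\eta_s\ge\max\{2t^2-\eta_s,\ t^2-\eta_s^2/4\}.
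$$
Together with $G(t)\le0$, this proves (5).

**Lower bound: parameters.** If all $\eta_s$ vanish, then $\Omega=0$. Otherwise $G(0)<0$. Fix $0<t<\Omega$, so that $G(t)<0$ by convexity. By continuity there are rationals $u_s\in(t,1)$ with $\sum_s\lambda_su_s(\ell(u_s)-\eta_s)<0$. Multiplying all $\eta_s$ by a suitable common factor in $(0,1)$, we obtain $\eta_s'\in[0,\eta_s]$ with
$$
\sum_s\lambda_su_s\big(\ell(u_s)-\eta_s'\big)=0.
$$
Choose positive integers $q_s$ such that $Q=q_su_s$ does not depend on $s$. Put $\theta_s=2(\ell(u_s)-\eta_s')/q_s$. Then $\sum_s\lambda_s\theta_s=0$.

**Flows.** Let $q=\max_sq_s$ and let $M>2q$ be an integer. The rows of our matrices are the nodes $(k,\sigma)$ with $1\le k\le M$ and $\sigma=\pm1$, together with a source and a sink. The *height* $H$ is $k$ at $(k,\sigma)$, $0$ at the source and $M+1$ at the sink. We read $(k,\sigma)$ as the source if $k\le0$, and as the sink if $k>M$.

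Fix $s$. For $1-q_s\le k\le M$ and $\sigma,\sigma'=\pm1$, create an edge $e$ from $(k,\sigma)$ to $(k+q_s,\sigma')$, carrying the flow
$$
F_e=\frac{(u_s-\sigma t)(u_s+\sigma't)}{4u_s}>0.
$$
Parallel edges are allowed. For $1\le k\le M$, the node $(k,\sigma)$ has inflow $(u_s+\sigma t)/2$ and outflow $(u_s-\sigma t)/2$. The net inflow $d_i$ is therefore $\sigma t$ at $(k,\sigma)$, $-Q$ at the source and $Q$ at the sink. It does not depend on $s$.

**Plans.** For an edge $e$ from $i$ to $i'$, define $v_e$ by
$$
\ell(v_e)=\eta_s'+\theta_s(H_{i'}-H_i)/2. \tag{7}
$$
Since $1\le H_{i'}-H_i\le q_s$, the right side is a convex combination of $\eta'_s$ and $\ell(u_s)$, with positive weight on the latter. So $v_e\in(0,1)$, and $v_e=u_s$ unless $e$ touches the source or the sink.

Let $T_s,\tilde T_s$ have one column per edge, whose only nonzero entries are
$$
T_{sie}=\tilde T_{si'e}=F_e(1/v_e+1),\qquad T_{si'e}=\tilde T_{sie}=F_e(1/v_e-1).
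$$
The column sums agree. The row sums are $w_{si}-d_i$ for $T_s$ and $w_{si}+d_i$ for $\tilde T_s$, where $w_{si}=\sum_{e\ni i}F_e/v_e$. We have $w_{si}=1$ when $q<H_i\le M-q$. On the other $4q+2$ nodes, $w_{si}$ is bounded independently of $M$.

Let $w_i=\max_sw_{si}$. Whenever $w_{si}<w_i$, append to both $T_s$ and $\tilde T_s$ a column with the single nonzero entry $w_i-w_{si}$, in row $i$. Finally, divide all matrices by $W=\sum_iw_i=2M+O(1)$. Now $T_s\in U(a,b_s)$ and $\tilde T_s\in U(\tilde a,b_s)$ for some $b_s$, with $a=(w-d)/W$ and $\tilde a=(w+d)/W$. Moreover,
$$
\|a-\tilde a\|_1=\frac{2(2Mt+2Q)}{W}\longrightarrow2t\qquad(M\to\infty). \tag{8}
$$

**Costs.** On the common support of $T_s$ and $\tilde T_s$, set $C_s=-\log T_s$. Let $\tilde C_s-C_s$ be $\eta_s'$ at the tail of each edge, $-\eta_s'$ at its head, and $0$ in the appended columns.

On this support, $T_s$ satisfies (2) with zero potentials. By (7), $\tilde T_s$ satisfies (2) with $\tilde f_s=\theta_sH$. Its column potential is $-\theta_s(H_i+H_{i'})/2$ for an edge, and $-\theta_sH_i$ for an appended column. Both families satisfy (3). By strict convexity, they are the unique optimizers of their barycenter problems among plans restricted to these supports.

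Give all remaining entries of $C_s$ and $\tilde C_s$ the same value $\Gamma$, and let $\Gamma\to\infty$. For either problem, the optimal value is at most the restricted optimal value, so the mass outside the supports tends to zero. Every limit point of the optimal plans is then feasible and optimal for the restricted problem. By compactness and uniqueness, the barycenters converge to $a$ and $\tilde a$.

The costs satisfy (4), and a common shift makes them nonnegative. By (8), the supremum is at least $2t$ for every $t<\Omega$. ∎

### A.3. Proof of Lemma 2

Put $x_i=\tilde f_i-f_i$, $y_j=g_j-\tilde g_j$ and $E=\tilde C-C$. Let $[z_-,z_+]$ be the smallest interval containing all $x_i$ and $y_j$. Its length $\Lambda$ is at least $\operatorname{osc}(x)$.

**Balance across a level.** By (2), there are $Z>0$ and positive probability vectors $\mu,\nu$ such that $\sqrt{T_{ij}\tilde T_{ij}}=Z\mu_i\nu_jK_{ij}$, where $K=e^{R-(C+\tilde C)/2}$ has entries in $[1,\gamma^3]$. Hence
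$$
\tilde T_{ij}-T_{ij}=2Z\mu_i\nu_jK_{ij}\sinh\frac{x_i-y_j-E_{ij}}2.
$$
Say that $(i,j)$ *crosses* $z$ if $\min(x_i,y_j)\le z<\max(x_i,y_j)$. Since both marginals agree,
$$
\sum_{ij}(\tilde T_{ij}-T_{ij})(\mathbf 1_{x_i>z}-\mathbf 1_{y_j>z})=0.
$$
The difference of indicators is the sign of $x_i-y_j$ on crossing pairs, and zero elsewhere. Since $\sinh$ is odd and increasing, and $|E_{ij}|\le\eta$,
$$
\sum_{(i,j)\text{ crosses }z}\mu_i\nu_jK_{ij}\sinh\frac{|x_i-y_j|-\eta}2\le0. \tag{9}
$$

**The bound by the sizes.** Every $z\in[z_-,z_+)$ is crossed by some pair, because the complete bipartite graph is connected. By (9), it is crossed by a pair with $|x_i-y_j|\le\eta$. So $z$ is within $\eta$ of some $x_i$ and of some $y_j$. This gives $\Lambda\le2\min(n,m)\eta$.

**Two easy cases.** Let $r=\gamma\eta$. The vector $f_i-\log a_i=-\log\sum_je^{g_j-C_{ij}}$ has oscillation at most $R$, and so does $\tilde f-\log a$. If $\eta\ge1$, this gives
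$$
\operatorname{osc}(x)\le2R=6\log\gamma\le6\log(1+r).
$$
If $\eta<1$ and $\Lambda\le12\eta$, then $\Lambda\le24\log(1+r)$. This includes $\eta=0$, for which $\Lambda=0$. From now on, $0<\eta<1$ and $\Lambda>12\eta$.

**An interval crossed by many long pairs.** Draw $i\sim\mu$ and $j\sim\nu$ independently, and put
$$
X=x_i,\qquad Y=y_j,\qquad q(z)=\mathbb P(X>z)+\mathbb P(Y>z).
$$
A median of $X$ and a median of $Y$ divide $[z_-,z_+]$ into three intervals, one of which has length at least $\Lambda/3$. Exchanging the two plans changes the signs of $X$ and $Y$, so we may assume that it is the middle or the upper interval. Let $z_0$ be its left endpoint. For $z_0\le z<z_0+\Lambda/3$, we have $q(z)>0$ and
$$
\mathbb P\big(\min(X,Y)\le z_0,\ \max(X,Y)>z\big)\ge q(z)/8. \tag{10}
$$
Indeed, for the middle interval the probability is at least $1/4$, while $q\le2$. For the upper interval it is at least $q(z)/2$, since $\mathbb P(X\le z_0)$ and $\mathbb P(Y\le z_0)$ are both at least $1/2$.

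**Decay of $\sqrt q$.** Let $w=\Lambda/24$ and $I=[z_0+4w,z_0+8w)$, and fix $z\in I$. The pairs in (10) cross $z$. Since $\eta<2w$, they satisfy $(|x_i-y_j|-\eta)/2\ge w$.

The negative terms of (9) come from pairs with one value in $(z-\eta,z]$ and the other in $(z,z+\eta]$. Comparing positive and negative terms gives
$$
\frac{q(z)}8\sinh w\le\gamma^3\sinh(\eta/2)\,\big[q(z-\eta)-q(z)\big]\big[q(z)-q(z+\eta)\big].
$$
Put $B=\sqrt{q(z)}$, $\alpha=\sqrt{q(z-\eta)}-B$ and $\beta=B-\sqrt{q(z+\eta)}$. Since $2B\beta-\beta^2\le\min(2B\beta,B^2)$, the product of the two brackets is
$$
(2B\alpha+\alpha^2)(2B\beta-\beta^2)\le B^2(4\alpha\beta+\alpha^2)\le2q(z)(\alpha+\beta)^2.
$$
Dividing by $q(z)$, we obtain
$$
\sinh w\le16\gamma^3\sinh(\eta/2)\Big(\sqrt{q(z-\eta)}-\sqrt{q(z+\eta)}\Big)^2.
$$
The function $\sqrt q$ decreases from $\sqrt2$ to $0$, so the difference in parentheses has integral $2\sqrt2\,\eta$ over $z\in\mathbb R$. As $|I|=4w$, it is at most $\eta/(\sqrt2\,w)$ for some $z\in I$. Using $\sinh(\eta/2)\le\eta\sinh(1/2)$, we conclude that
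$$
w^2\sinh w\le8\gamma^3\eta^2\sinh(\eta/2)\le\tfrac92r^3.
$$

If $w\le3$, then $w^3\le\frac92r^3$ gives $w\le1.66\,r$, and so $e^{w/3}-1\le(e-1)w/3\le r$. If $w>3$, then $e^w\le1+2\sinh w\le1+r^3\le(1+r)^3$. In both cases $w\le3\log(1+r)$, that is, $\Lambda\le72\log(1+r)$. ∎

### A.4. Proof of Lemma 3

**The two distributions.** Let $M=\min(n-1,\lfloor\gamma\rfloor)$, so that $M\ge1$ and $M\ge\frac12\min(n,\gamma)$. Index the rows by $0\le i\le M$. Put $\xi_i=i/M$, $\omega=1/(3M-1)$ and
$$
a_0=a_M=M\omega,\qquad a_i=\omega\quad(0<i<M),\qquad \tilde a_i=a_ie^{t\xi_i}/Z,
$$
where $Z\in[1,e^t]$ normalizes $\tilde a$. Then $\|a-\tilde a\|_1\le e^t-1\le2t$. Also $a_M=a_0$, whereas $\tilde a_M-\tilde a_0\ge(1-e^{-t})/3\ge t/4$. Hence $\|a-\tilde a\|_\infty\ge t/8$.

Fix $s$ and $\theta$. Write $\eta=\eta_s\le R$ and $m=m_s$.

**The case $\theta\le\eta/3$.** Use a single column, with $T=a$, $\tilde T=\tilde a$ and
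$$
C_i=R-\log(a_i/\omega),\qquad \tilde C_i=C_i-\theta\xi_i.
$$
These costs lie in $[0,R]$, because $\log M\le R/3$ and $\theta\le R/3$. They differ by at most $\eta$, and the row potentials are $0$ and $(t-\theta)\xi$.

**The case $\theta>\eta/3$: a chain.** Here $\eta>0$. Let $L=\lceil3\theta/\eta\rceil$. Since $\theta\le c\eta\min(n,m,\gamma)$,
$$
2\le L\le6\theta/\eta\le6c\min(n,m,\gamma).
$$
In particular $L\le M$ and $L+1\le m$. Index the columns by $0\le j\le L$.

Divide the rows into blocks $I_k=\{i:(k-1)/L<\xi_i\le k/L\}$, $1\le k\le L$, and add row $0$ to $I_1$. Each block has at least $\lfloor M/L\rfloor\ge M/(2L)$ rows, so
$$
\tilde a(I_k)\ge\frac{e^{-t}}{6L}\ge\frac1{7L}.
$$
For $i\in I_k$, call the entries $(i,k-1)$ and $(i,k)$ *near*, and the others *far*.

Let $\beta=e^{2\eta}\gamma^{-3}$. Put $\beta_j=M\beta$ for $j\in\{0,1,L-1,L\}$ and $\beta_j=\beta$ otherwise, and let $B=\sum_j\beta_j$. From $e^{\theta/c}-1\le\gamma\eta$ and $e^z-1\ge ze^{z/2}$ for $z\ge0$, we get $\gamma^{-1}\le(c\eta/\theta)e^{-\theta/(2c)}$. Using $\eta<3\theta$,
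$$
B\le5M\beta\le5e^{6\theta}\gamma^{-2}\le5c^2(\eta/\theta)^2e^{-2\theta}\le45c^2e^{-2\theta}. \tag{11}
$$

Define two matrices $P,Q$ whose rows sum to one. On far entries,
$$
P_{ij}=\beta_j,\qquad Q_{ij}=\beta_je^{\theta(j/L-\xi_i)}.
$$
In each row, the remaining mass is split equally between the two near entries. By (11), both matrices are positive and the near entries of $P$ are at least $0.49$. Each row of $Q-P$ has $\ell_1$ norm at most $2B(e^\theta-1)$.

Let $T=\operatorname{diag}(a)P$, and let $b$ be its vector of column sums. Then
$$
\|\operatorname{diag}(\tilde a)Q-T\|_1\le\Delta:=2t+2B(e^\theta-1).
$$
Write $\eta_*=\min(\eta,1)$. The hypothesis on $\theta t$ gives $Lt\le6c^2\eta_*$. By (11), $e^\theta-1\le\theta e^\theta$ and $\eta e^{-\theta}\le3\theta e^{-\theta}<2$, we also have
$$
LB(e^\theta-1)\le30c^2\eta e^{-\theta}\le60c^2\eta_*.
$$
Therefore $L\Delta\le132c^2\eta_*$.

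**Matching the column sums.** For $1\le k\le L$, put
$$
z_k=\frac1{\tilde a(I_k)}\sum_{i=0}^M\sum_{j\ge k}(T_{ij}-\tilde a_iQ_{ij}),\qquad\text{so that }|z_k|\le7L\Delta.
$$
Obtain $\tilde P$ from $Q$ by moving the amount $z_k$ from column $k-1$ to column $k$, in every row of $I_k$. Let $\tilde T=\operatorname{diag}(\tilde a)\tilde P$.

Only the move in block $I_k$ changes the total mass of the columns $j\ge k$, and it makes this mass equal to that of $T$. Hence $\tilde T$ has row sums $\tilde a$ and column sums $b$.

On near entries,
$$
|\tilde P_{ij}-P_{ij}|\le8L\Delta\le0.11\,\eta_*\le\tfrac14\eta_*P_{ij}.
$$
So $\tilde P$ is positive, and $|\log(\tilde P_{ij}/P_{ij})|\le\eta/3$ on near entries. Define
$$
E_{ij}=\theta(j/L-\xi_i)-\log(\tilde P_{ij}/P_{ij}).
$$
This vanishes on far entries. On near entries, $|E_{ij}|\le\theta/L+\eta/3\le\eta$.

**Costs.** For $j\in\{0,1,L-1,L\}$, the entries of column $j$ of $T$ lie in $[\beta M\omega,M\omega]$. In any other column, the entries of rows $0$ and $M$ are far, and all entries lie in $[\beta\omega,\omega]$. Both statements use $M\beta\le B<0.49$.

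Since $\log(1/\beta)=R-2\eta$, the cost
$$
C_{ij}=g_j-\log T_{ij},\qquad g_j=\eta+\log\max_{i'}T_{i'j},
$$
takes values in $[\eta,R-\eta]$. Thus $\tilde C=C+E$ takes values in $[0,R]$. The matrix $T$ is a Gibbs plan for $C$ with row potential $0$. Finally,
$$
\log\tilde T_{ij}=(t-\theta)\xi_i+\big(g_j+\theta j/L-\log Z\big)-\tilde C_{ij},
$$
so $\tilde T$ is a Gibbs plan for $\tilde C$ with row potential $(t-\theta)\xi$. ∎

### A.5. Proof of Theorem 2

**Upper bound.** Let $t=\frac12\|a-\tilde a\|_1$, and let $V_s=\langle\tilde f_s-f_s,\tilde a-a\rangle$. By Lemma 1, for some $u\in[t,1)$,
$$
V_s\ge4u^2-2u\eta_s\ge2t^2-2\min\{\eta_s^2,\eta_s\}.
$$

Next, let $\hat T_s\in U(a,b_s)$ be a Gibbs plan for $\tilde C_s$, with row potential $\hat f_s$. Lemma 1, applied to $\hat T_s$ and $\tilde T_s$ with $\eta=0$, gives $\langle\tilde f_s-\hat f_s,\tilde a-a\rangle\ge4t^2$. Lemma 2, applied to $T_s$ and $\hat T_s$, gives
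$$
|\langle\hat f_s-f_s,\tilde a-a\rangle|\le t\operatorname{osc}(\hat f_s-f_s)\le72\,tD_s.
$$
Hence $V_s\ge4t^2-72tD_s$.

Inserting the better of the two estimates into (6) for each $s$, we get
$$
t^2\le\sum_s\lambda_s\min\{\eta_s^2,\ \eta_s,\ 36tD_s\}.
$$
Dividing by $36^2$ shows that $t/36$ satisfies the inequality defining $\tau$. Thus $2t\le72\tau$.

**Lower bound.** We may assume $\tau>0$. Put $\vartheta_s=\tau^{-1}\min\{\eta_s^2,\eta_s,\tau D_s\}$, so that $\bar\vartheta:=\sum_s\lambda_s\vartheta_s\ge\tau$. With $c=1/100$, let
$$
t=c\tau,\qquad \theta_s=t\,\vartheta_s/\bar\vartheta\le c\,\vartheta_s.
$$
Then $\theta_s\le cD_s$, $\theta_st\le c^2\min\{\eta_s^2,\eta_s\}$ and $\sum_s\lambda_s\theta_s=t$.

Apply Lemma 3 to each $s$ with $\theta=\theta_s$. The distributions $a,\tilde a$ and the vector $\xi$ are the same for all $s$, and the resulting pair $(\Theta,\tilde\Theta)$ is admissible. Both families of row potentials, $0$ and $(t-\theta_s)\xi$, satisfy (3). Hence $a^\Theta=a$ and $a^{\tilde\Theta}=\tilde a$, and their $\ell_\infty$ distance is at least $t/8=\tau/800$. ∎

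### A.6. Proof of Corollary 1

Take $\delta_s=\|C_s-\tilde C_s\|_\infty$. For each $s$, the definition of $A$ leaves two possibilities. Either $\min(n,m_s,\gamma)\le A$, and then $D_s\le A\eta_s$. Or $\lambda_s^{-1/2}\le A$, and then
$$
\lambda_s\eta_s^2\le A^2(\lambda_s\eta_s)^2\le A^2\bar\eta\,\lambda_s\eta_s.
$$
Summing over $s$ gives $\tau^2\le A\bar\eta\max(\tau,A\bar\eta)$, so $\tau\le A\bar\eta$. Theorem 2 now gives the upper bound.

For the lower bound, choose $s$ attaining the maximum in $A$, set all other error levels to zero, and let $\eta_s\to0$. Then $\tau=\min(\sqrt{\lambda_s}\,\eta_s,\lambda_sD_s)$, so $\tau/(\lambda_s\eta_s)\to A$. The pairs provided by Theorem 2 show that $\mathrm{Lip}\ge A/(800\epsilon)$. ∎

### A.7. Proof of Corollary 2

Take $N$ large enough that Lemma 4 applies and $K_{\mathcal M}r_N\le D_{\mathcal M}$. On the event of that lemma, the true and estimated distances are all at most $2D_{\mathcal M}$. So (4) holds with the common error level $\delta=p(2D_{\mathcal M})^{p-1}K_{\mathcal M}r_N$. This event does not depend on $\epsilon$, $\lambda$ or the $b_s$. Theorem 1 gives
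$$
\|a^\Theta-a^{\tilde\Theta}\|_1\le2\tanh\frac{\delta}{2\epsilon}\le\frac\delta\epsilon.\qquad∎
$$
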